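\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathbb G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Blind Denoising Without Pairs: Oracle Inequalities\\
for Simultaneous and Pooled Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous optimal transport (OT) finds one transformation that sends each of $K$ degraded distributions to a clean distribution. It never sees which clean signal produced which input. We bound its error against that signal, for the quadratic cost and at the population level. The clean distribution is any law on $\R^d$ with a finite second moment. Each source adds independent centered noise that is a $\sigma$-Lipschitz image of a Gaussian vector, and the sources may overlap arbitrarily. For every $s>\sigma$, simultaneous OT has mean squared error $O(\cR^*+m+\sigma\sqrt{(K-1)m})$, with a constant depending only on $s/\sigma$. Here $\cR^*$ is the least error of any blind restorer that meets the same distributional constraints, and $m$ is the Bayes error under Gaussian noise of level $s$. The last term is optimal in the worst case. For OT from the pooled sources it becomes $\sigma\sqrt{dm}$, and two Gaussian noise levels already attain this order. For the KL-unbalanced objective with cost weight $\tau$, we prove a dimension-free bound on the squared error truncated at $1/\tau$ when $\tau\sigma^2d$ is below an absolute constant, and show that this range is optimal in order.
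\end{abstract}

\section{Introduction}

An all-in-one restoration model receives a corrupted signal and is not told how it was corrupted. \citet{simnot} train such a model from unpaired data by \emph{simultaneous} OT \citep{wz}. They minimize the average distance between input and output, while requiring the outputs of every source to follow the clean distribution. Their theory covers duality, neural approximation and the structure of minimizers. Their experiments measure something else as well: the distance from the output to the true clean image. On average, their solver does better on this measure than OT from the pooled sources.

The transport objective does not obviously control this distance. It rewards outputs that resemble the \emph{corrupted} input. If $X=Z+N$, where $N$ is independent centered noise, then every output $Y$ satisfies
\begin{equation}\label{eq:intro}
\E|X-Y|^2=\E|N|^2+\E|Y-Z|^2-2\,\E\ip{N}{Y}.
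\end{equation}
The middle term is the restoration error. The last term is a reward for copying noise, and in high dimension it can be much larger than the best achievable error.

We show that constraining each source separately neutralizes this reward. The reward has two parts. One comes from changing the coarse content of the signal, and it is outweighed by the error that it causes. The other comes from matching fine detail to the noise. This part can be very large, but once the outputs of a source must follow the clean distribution, it is capped by a number that does not depend on the restorer. Pooling removes the individual caps. A pooled map can then profit by sending noisy inputs to detailed signals and cleaner inputs to plain ones, whatever their content.

The main difficulty is to show that a single blind restorer can nearly reach all $K$ caps at once, stay near the true signal, and satisfy all $K$ constraints exactly. If it could not, the optimizer might give up content to approach the caps. When sources overlap, one cannot glue together solutions for the individual sources. We construct the restorer by resampling the noise in at most $K-1$ adaptively chosen directions. This is why the number of sources appears in our bound and the dimension does not.

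\noindent\textbf{Contributions.}
We work with the quadratic cost, an arbitrary clean distribution with a finite second moment, and noises that are Lipschitz images of Gaussian vectors (\S\ref{sec:setup}). We prove a dimension-free oracle inequality that compares simultaneous OT with the best restorer under the same constraints (\S\ref{sec:oracle}). We show that its dependence on $K$ is optimal, and that pooling replaces $K-1$ by the ambient dimension (\S\ref{sec:sharp}). Finally, we determine the order of the largest cost weight for which the KL-unbalanced objective of \citet{simnot} keeps a dimension-free guarantee on the truncated error (\S\ref{sec:unb}).

\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$. The standard Gaussian measure on $\R^n$ is $\G$, and $I(\cdot\,;\cdot)$ is mutual information. For a probability kernel $\gamma$, the output measure of $\alpha$ is $\gamma_\#\alpha$. For finite measures, $\KL(\alpha\|\beta)=\int\psi(d\alpha/d\beta)\,d\beta$ with $\psi(u)=u\log u-u+1$, and the value is $+\infty$ unless $\alpha\ll\beta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

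\section{Related Work}

\textbf{Simultaneous optimal transport.}
\citet{wz} developed existence and duality theory for transport with a shared kernel. \citet{simnot} added divergence penalties and a neural solver. These results concern the transport problem and do not bound the error against a hidden clean signal. Pooling is used as a baseline by \citet{simnot}, and \citet{uotip} apply unbalanced OT, with a different cost, to a mixture of noise levels.

\textbf{Restoration by optimal transport.}
\citet{otur} proposed OT for unpaired denoising. They observed that it agrees with supervised training if the output is independent of the noise, which removes the last term of \eqref{eq:intro}, and they noted that this assumption is impractical. \citet{blau} studied restoration with a prescribed output law. For one source, the best such restorer transports the \emph{posterior mean} to the clean law \citep{freirich,gts}, so it uses knowledge of the degradation. \citet{blind} study blind Gaussian denoisers trained by regression on clean targets.

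\textbf{Transport and estimation in one Gaussian channel.}
\citet{zadik} expresses Gaussian width as an integral of the maximum-likelihood error over noise levels and compares it with the Bayes error. The preprint \citet{subg} studies the Brenier map from the noisy law to the prior as an estimator, with related integral identities. Our single-source estimates are close in spirit to this work, and we do not claim the case $K=1$ of Theorem~\ref{thm:main} as a contribution. Our subject is the effect of sharing one kernel between several sources.

\textbf{Borrowed tools.}
The cap described above is a conditional form of the functional of \citet{fernique}. Bounding a correlation with noise by mutual information follows \citet{russo}, and we implement it with the transport inequality of \citet{talagrand}. The stochastic-integral comparison of a Lipschitz image with a Gaussian vector is classical; see \citet{pisier}. Steering a Brownian motion to respect finitely many constraints is an idea used by \citet{lovett} and \citet{eldan}.

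\section{Background}

\subsection{Simultaneous and Pooled Transport}

Let $\PP_1,\dots,\PP_K$ be the sources and $\Q$ the target, all on $\R^d$ with finite second moments. Put $\overline\PP=\frac1K\sum_k\PP_k$. The cost of a kernel $\gamma$ is
\[
\cC(\gamma)=\iint|x-y|^2\,\gamma(dy\mid x)\,\overline\PP(dx).
\]
Kernels are \emph{blind}: they see $x$ but not the source index. Deterministic maps are a special case.

\textbf{Balanced formulation.}
We call $\gamma$ \emph{aligned} if $\gamma_\#\PP_k=\Q$ for every $k$. The constant kernel $\Q$ is aligned. Simultaneous OT minimizes $\cC$ over aligned kernels, and we denote the infimum by $\cC^*$. Pooled OT minimizes $\cC$ subject only to $\gamma_\#\overline\PP=\Q$.

\textbf{Unbalanced formulation.}
With KL penalties and cost weight $\tau>0$, the objective of \citet{simnot} is
\begin{equation}\label{eq:J}
J(\gamma,\alpha)=\frac1K\sum_{k=1}^K\Big[\tau\iint|x-y|^2\gamma(dy\mid x)\,\alpha_k(dx)+\KL(\alpha_k\|\PP_k)+\KL(\gamma_\#\alpha_k\|\Q)\Big].
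\end{equation}
Its infimum over kernels $\gamma$ and finite measures $\alpha_1,\dots,\alpha_K$ is $J^*$.

\subsection{Restoration Setup}\label{sec:setup}

Let $Z\sim\Q$, $G\sim\G$ and a uniform label $\ell\in\{1,\dots,K\}$ be independent. The input is
\begin{equation}\label{eq:model}
X=A_\ell Z+N,\qquad N=F_\ell(G),
\end{equation}
and $\PP_k$ is its law given $\ell=k$. We assume that each $F_k:\R^n\to\R^d$ is $\sigma$-Lipschitz with $\E F_k(G)=0$, where $\sigma>0$ and $n$ is arbitrary. This covers Gaussian noise with any covariance $\preceq\sigma^2I$, and independent uniform noise. Each $A_k$ is symmetric with $\mu I\preceq A_k\preceq I$ for some $\mu>0$, which allows loss of contrast and positive definite blur. The case $A_k=I$, $\mu=1$ is called \emph{denoising}.

For $Y\sim\gamma(\cdot\mid X)$, drawn with fresh randomness, define the risk and the oracle risk by
\[
\cR(\gamma)=\E|Y-Z|^2,\qquad \cR^*=\inf_{\gamma\text{ aligned}}\cR(\gamma).
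\]
Thus $\cR^*$ is the best error that unlimited \emph{paired} data could achieve under the alignment constraints. In contrast, $\cC$ and $J$ depend only on the unpaired laws. Our other benchmark is the Gaussian Bayes error
\[
\mmse(s)=\E\big|Z-\E[Z\mid Z+sG_1]\big|^2,\qquad G_1\sim\mathcal N(0,I_d)\text{ independent of }Z.
\]
It is nondecreasing in $s$ and at most $s^2d$. The ratio $\mmse(s)/s^2$ acts as an effective dimension: it is at most $j$ if $\Q$ lies in a $j$-dimensional affine subspace.

\section{Restoration Guarantees}

All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Oracle Inequality}\label{sec:oracle}

\begin{theorem}[Oracle inequality for simultaneous OT]\label{thm:main}
In model \eqref{eq:model}, let $s>\sigma/\mu$ and put $a=\sigma/s$, $\theta=\mu-a$ and $m=\mmse(s)$. Every aligned kernel $\gamma$, with cost gap $\Delta=\cC(\gamma)-\cC^*$, satisfies
\begin{equation}\label{eq:main}
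\sqrt{\cR(\gamma)}\le\sqrt{\frac{1+a}{\theta}\,\cR^*}+\frac{7\sqrt m}{\theta}+\sqrt{\frac{4\sigma\sqrt{(K-1)m}+\Delta}{\theta}}.
\end{equation}
\end{theorem}

For denoising, any $s>\sigma$ is allowed, and
\[
\cR(\gamma)=O\big(\cR^*+m+\sigma\sqrt{(K-1)m}+\Delta\big)=O\big(\cR^*+m+K\sigma^2+\Delta\big),
\]
with constants depending only on $s/\sigma$. For comparison, the input itself can have error $\sigma^2d$. The theorem needs no regularity of $\Q$, no separation between the sources, and no existence or uniqueness of an optimal map.

\subsection{Number of Sources Versus Dimension}\label{sec:sharp}

The term $\sigma\sqrt{(K-1)m}$ vanishes for one source. For several sources it is unavoidable, even though the oracle obeys the same constraints.

\begin{theorem}[The dependence on $K$ is optimal]\label{thm:K}
There are absolute constants $c,C>0$ with the following property. For all $K\ge2$, $\sigma>0$ and $0<t\le c(K-1)$, there is a denoising instance in dimension $2K-1$ such that
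\[
\cR^*+\mmse(4\sigma)\le C\sigma^2t,
\]
while every aligned $\gamma$ with $\cC(\gamma)-\cC^*\le c\sigma^2\sqrt{(K-1)t}$ has $\cR(\gamma)\ge c\sigma^2\sqrt{(K-1)t}$.
\end{theorem}

For pooled OT, the ambient dimension takes the place of $K-1$.

\begin{theorem}[The error of pooled OT]\label{thm:pool}
Consider denoising, and let $\gamma$ be optimal for pooled OT.

\textup{(a)} For $s>\sigma$ and $m=\mmse(s)$,
\[
\sqrt{\cR(\gamma)}\le\frac{\sqrt{2m}+(8\sigma^2dm)^{1/4}}{1-\sqrt{\sigma/s}}.
\]

\textup{(b)} For all sufficiently large $d$ and all $1\le t\le d/200$, there is a compactly supported $\Q$ on $\R^d$ such that, with two isotropic Gaussian noises of levels $\sigma/2$ and $\sigma$,
\[
\cR^*+\mmse(4\sigma)\le C\sigma^2t\qquad\text{and}\qquad\cR(\gamma)\ge c\sigma^2\sqrt{dt}.
\]
\end{theorem}

Take $t=1$ in (b). By Theorem~\ref{thm:main}, simultaneous OT has error $O(\sigma^2)$ on this instance, while pooled OT has error of order $\sigma^2\sqrt d$.

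\subsection{The Unbalanced Objective}\label{sec:unb}

At inference, a kernel trained with \eqref{eq:J} is applied to every input, without the weights $\alpha_k$. We evaluate it in the same way. The objective puts no restriction on the outputs at inputs that it discards, so we truncate the loss at $1/\tau$. In the range of part (a), this level exceeds the total noise energy.

\begin{theorem}[The admissible cost weight]\label{thm:unb}
Consider denoising and put $\cB=\cR^*+\mmse(4\sigma)+K\sigma^2$.

\textup{(a)} There is an absolute $c_0\in(0,1)$ such that, if $\tau\sigma^2d\le c_0$, every pair $(\gamma,\alpha)$ satisfies
\[
\E\min\{|Y-Z|^2,1/\tau\}\le C\Big(\cB+\frac{J(\gamma,\alpha)-J^*}{\tau}\Big).
\]

\textup{(b)} For every $\Lambda\ge10^4$ and all $d$ large enough in terms of $\Lambda$, there is an instance with one Gaussian noise and $\tau\sigma^2d=\Lambda$ in which
\[
\E\min\{|Y-Z|^2,1/\tau\}\ge c\Lambda\cB
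\]
whenever $J(\gamma,\alpha)$ is sufficiently close to $J^*$.
\end{theorem}

If signals and outputs lie in a set of diameter $L$, then $\cR(\gamma)$ is at most $\max\{1,\tau L^2\}$ times the truncated error.

\section{A Toy Example}\label{sec:toy}

One family of targets gives both Theorem~\ref{thm:pool}(b) and Theorem~\ref{thm:unb}(b). Write $x=(x_0,x_\perp)\in\R\times\R^{d-1}$, and for $D,\rho>0$ let
\begin{equation}\label{eq:toy}
\Q=\tfrac12\delta_0+\tfrac12\operatorname{Unif}(\Sigma),\qquad \Sigma=\{x:x_0=D,\ |x_\perp|=\rho\}.
\end{equation}
The first coordinate is the content. One class is plain, and the other carries a random texture of size $\rho$.

\textbf{Restoration is easy.}
Suppose that the noises are isotropic Gaussian with levels at most $2$. Guess the class by comparing $X_0$ with $D/2$, and output a fresh sample from that class. By symmetry, this kernel is aligned. The guess is wrong with probability at most $e^{-D^2/32}$, so its risk is at most $4\rho^2+D^2e^{-D^2/32}$. The same test at noise level $8$ bounds the Bayes error. Hence, for all $D$ and $\rho$,
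\begin{equation}\label{eq:easy}
\cR^*+\mmse(8)\le C(\rho^2+1).
\end{equation}

\textbf{Pooling restores the wrong class.}
Matching the texture to noise of level $\sigma_k$ saves about $2\sigma_k\rho\sqrt d$ in cost. With two levels, pooled OT therefore prefers to give the textured outputs to the noisier source. When the difference in savings dominates $D^2$, the output class reports the noise level and is nearly independent of the true class.

\section{Conclusion}

In the model studied here, alignment of each source turns a small transport cost gap into a dimension-free bound on the true restoration error. Beyond the oracle and Bayes terms, the worst-case denoising error is of order $\sigma\sqrt{(K-1)m}$ for simultaneous OT and $\sigma\sqrt{dm}$ for pooled OT. The scope of these results is discussed in Appendix~\ref{app:lim}.

\appendix

\section{Proofs of the theoretical results}\label{app:proofs}

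We enlarge probability spaces as needed. A variable \emph{drawn given} $T$ is generated from $T$ and fresh randomness. We write $\E_k$ for expectation given $\ell=k$, and $(P_t)$ for the heat semigroup of standard Brownian motion.

We use two Gaussian inequalities. The Poincar\'e inequality says that a real $\sigma$-Lipschitz function has variance at most $\sigma^2$ under $\G$. For $G\sim\G$ it gives
\begin{equation}\label{eq:poinc}
\nu_k:=\|F_k(G)\|\le\sigma\sqrt d,\qquad \operatorname{Var}|F_k(G)|\le\sigma^2,\qquad \big\||F_k(G)|-\nu_k\big\|^2\le2\sigma^2.
\end{equation}
Talagrand's inequality is $W_2^2(\beta,\G)\le2\KL(\beta\|\G)$. Apply it to conditional laws, with a measurable choice of optimal couplings \citep[Corollary~5.22]{villani}. For any pair $(G,T)$ with $G\in\R^n$, we can then draw $G'\sim\G$, independent of $T$, such that
\begin{equation}\label{eq:tal}
\|G-G'\|^2\le2\,\E\,\KL\big(\law(G\mid T)\,\|\,\G\big).
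\end{equation}

\subsection{Proof of the oracle inequality}

\textbf{Coarse content and fine detail.}
Define a kernel $S$ as follows. Given $y$, let $W=y+sG_1$ with fresh standard Gaussian $G_1$, and draw $y'$ from the posterior given $W$ under the prior $\Q$. If $Y\sim\Q$ and $Y'\sim S(\cdot\mid Y)$, then $Y$ and $Y'$ are conditionally i.i.d.\ given $W$. So their joint law $\Q\otimes S$ is symmetric, and
\[
r:=\|Y-Y'\|=\sqrt{2m}.
\]
For an arbitrary triple $(Z,G,Y)$, with $Y'\sim S(\cdot\mid Y)$ drawn given $Y$, data processing gives
\begin{equation}\label{eq:info}
I(G;Y'\mid Z)\le I(Y;W\mid Z)\le\E\,\KL\big(\mathcal N(Y,s^2I)\,\|\,\mathcal N(Z,s^2I)\big)=\frac{\|Y-Z\|^2}{2s^2}.
\end{equation}
The cap on the reward from fine detail is
\begin{equation}\label{eq:Gamma}
\Gamma_k=\max\big\{\E\ip{F_k(G')}{Y-Y'}:\ (Y,Y')\sim\Q\otimes S,\ (Y',G')\sim\Q\otimes\G\big\}.
\end{equation}
The maximum exists because the admissible laws form a weakly compact set on which the integrand is uniformly integrable. Also $0\le\Gamma_k\le\sigma\sqrt d\,r$. Put
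\[
b_k=\E_k|X-Z|^2-2\Gamma_k.
\]
If $Y\sim\Q$ given $\ell=k$, then $Y$ and $Z$ have the same second moments, and expanding the squares gives
\begin{equation}\label{eq:id}
\E_k|X-Y|^2=b_k+\E_k\ip{A_k(Y-Z)}{Y-Z}+2\big(\Gamma_k-\E_k\ip{N}{Y-Z}\big).
\end{equation}

\begin{lemma}[The coarse reward]\label{lem:coarse}
Let $Z\sim\Q$. Let $N$ be independent of $Z$, with the law of some $F_k(G)$ or a mixture of these laws. Let $Y\sim\Q$ be coupled to $(Z,N)$ in any way, and draw $Y'\sim S(\cdot\mid Y)$ given $Y$. Then
\[
|\E\ip{N}{Y'-Z}|\le\frac a2\,\|Y'-Z\|^2.
\]
\end{lemma}

\begin{proof}
Let $B$ and $\widetilde B$ be independent Brownian motions in $\R^n$ and $\R^d$. We have $F_k(B_1)=\int_0^1H_t\,dB_t$, where $H_t=\nabla P_{1-t}F_k(B_t)$ has operator norm at most $\sigma$. Define $\bar G$ by
\[
\sigma\bar G=F_k(B_1)+\int_0^1(\sigma^2I-H_tH_t^\top)^{1/2}\,d\widetilde B_t.
\]
By L\'evy's characterization, $\bar G$ is standard Gaussian, and the last integral has mean zero given $B$. So $N$ can be coupled to a standard Gaussian $\bar G$ with $N=\sigma\E[\bar G\mid N]$. This property passes to mixtures.

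Draw such a $\bar G$ given $N$. It is independent of $Z$, and $\E\ip{N}{Y'-Z}=\sigma\E\ip{\bar G}{Y'-Z}$. Each of $X_\pm=Z\pm s\bar G$ has the law of $W$, and $X_\pm\to Y\to W\to Y'$ is a Markov chain. With $h$ denoting differential entropy,
\[
h(X_\pm\mid Y')=h(W)-I(X_\pm;Y')\ge h(W)-I(Y;W)=\tfrac d2\log(2\pi\mathrm e s^2).
\]
Gaussians maximize entropy at a given second moment, so $\|X_\pm-Y'\|^2\ge s^2d$. Expanding for both signs gives $2s|\E\ip{\bar G}{Y'-Z}|\le\|Y'-Z\|^2$.
\end{proof}

\begin{lemma}[Cost controls risk]\label{lem:lower}
If $\gamma$ is aligned and $e^2=\cR(\gamma)$, then
\[
\cC(\gamma)\ge\frac1K\sum_kb_k+\theta e^2-4aer-ar^2.
\]
\end{lemma}

\begin{proof}
Condition on $\ell=k$, so that $Y\sim\Q$, and put $e_k^2=\E_k|Y-Z|^2$. Draw $Y'\sim S(\cdot\mid Y)$. Since $G$ and $Z$ are independent, $I(G;Y')\le I(G;Y'\mid Z)$. By \eqref{eq:tal} and \eqref{eq:info}, there is $G'\sim\G$ independent of $Y'$ with $\|G-G'\|\le e_k/s$. Lemma~\ref{lem:coarse} and \eqref{eq:Gamma} now give
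\begin{align*}
\E_k\ip{N}{Y-Z}&=\E_k\ip{N}{Y'-Z}+\E_k\ip{N-F_k(G')}{Y-Y'}+\E_k\ip{F_k(G')}{Y-Y'}\\
&\le\tfrac a2(e_k+r)^2+ae_kr+\Gamma_k.
\end{align*}
Insert this in \eqref{eq:id}, use $A_k\succeq\mu I$, and average over $k$, noting that $\frac1K\sum_ke_k\le e$.
\end{proof}

For the matching upper bound on $\cC^*$, we need a small change of a Gaussian vector that forgets $K-1$ given statistics in conditional mean.

\begin{lemma}[Forgetting]\label{lem:forget}
Let $f:\R^n\to[0,1]^K$ be Borel with $\sum_jf_j=1$. There is a coupling $(G',G'')$ of two standard Gaussian vectors such that
\[
\|G'-G''\|^2\le2(K-1),\qquad \E[f(G')\mid G'']=\E f(G').
\]
If $f$ depends measurably on a parameter, so does the coupling.
\end{lemma}

\begin{proof}
Let $B,\widetilde B$ be independent Brownian motions in $\R^n$. Write $f(B_1)=\E f(B_1)+\int_0^1H_t\,dB_t$ with $H_t=\nabla P_{1-t}f(B_t)$. The rows of $H_t$ sum to zero, so the orthogonal projection $\Pi_t$ onto their span has rank at most $K-1$. Put
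\[
B''_t=\int_0^t(I-\Pi_u)\,dB_u+\int_0^t\Pi_u\,d\widetilde B_u.
\]
This is a Brownian motion in the joint filtration. Take $G'=B_1$ and $G''=B''_1$. Then
\[
\|G'-G''\|^2=2\,\E\int_0^1\operatorname{tr}\Pi_t\,dt\le2(K-1).
\]
For bounded Borel $\varphi$, write $\varphi(G'')=\E\varphi(G'')+\int_0^1\ip{v_t}{dB''_t}$. By It\^o's isometry,
\[
\operatorname{Cov}\big(f(G'),\varphi(G'')\big)=\E\int_0^1H_t(I-\Pi_t)v_t\,dt=0.
\]
This proves the conditional identity. Each step is measurable in a parameter.
\end{proof}

\begin{lemma}[A blind competitor]\label{lem:upper}
Let $\gamma^\circ$ be aligned, draw $U\sim\gamma^\circ(\cdot\mid X)$, and put $u_k^2=\E_k|U-Z|^2$. There is a random vector $V$ such that $\widetilde\gamma=\law(V\mid X)$ is aligned and, for every $k$,
\begin{align}
\E_k|V-Z|^2&\le(u_k+2r)^2,\label{eq:Vclose}\\
\E_k|X-V|^2&\le b_k+(1+a)(u_k+2r)^2-ar^2+4\sigma\sqrt{(K-1)m}.\label{eq:Vcost}
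\end{align}
\end{lemma}

\begin{proof}
Let $p_j(x)=\Pr(\ell=j\mid X=x)$ and $p=(p_1,\dots,p_K)$. For any random vector $V$, the kernel $\law(V\mid X)$ is aligned if and only if
\begin{equation}\label{eq:test}
\E[p_j(X)\varphi(V)]=\frac1K\int\varphi\,d\Q\qquad\text{for all $j$ and all bounded Borel $\varphi$.}
\end{equation}
We may thus use the hidden variables $\ell$ and $G$ to build $V$, provided that we verify \eqref{eq:test}. There are four steps.
\begin{enumerate}
\item Draw $U'\sim S(\cdot\mid U)$ given $U$. Both $U$ and $U'$ have law $\Q$ given $\ell$.
\item As in Lemma~\ref{lem:lower}, draw $G'\sim\G$, independent of $(\ell,U')$, with $\E_k|G-G'|^2\le u_k^2/s^2$.
\item Put $f_{k,y}(g)=\E[p(X)\mid\ell=k,U'=y,G'=g]$. Draw $G''$ given $(\ell,U',G')$, using the coupling of Lemma~\ref{lem:forget} for $f_{\ell,U'}$. Then $G''\sim\G$ is independent of $(\ell,U')$, and
\begin{equation}\label{eq:forgot}
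\E[p(X)\mid\ell,U',G'']=\E[f_{\ell,U'}(G')\mid\ell,U',G'']=\E[p(X)\mid\ell,U'].
\end{equation}
\item Draw $V$ given $(\ell,U',G'')$ so that, given $\ell=k$, the triple $(V,U',G'')$ has a law attaining \eqref{eq:Gamma}.
\end{enumerate}
By the symmetry of $\Q\otimes S$, the law of $V$ given $(\ell,U')$ is $S(\cdot\mid U')$. Step 4 and \eqref{eq:forgot} therefore give
\begin{align*}
\E[p_j(X)\varphi(V)]&=\E\big[\E[p_j(X)\mid\ell,U']\,\varphi(V)\big]=\E[p_j(X)\,(S\varphi)(U')]\\
&=\E[p_j(X)\,(S^2\varphi)(U)]=\frac1K\int S^2\varphi\,d\Q=\frac1K\int\varphi\,d\Q.
\end{align*}
The fourth equality uses the alignment of $\gamma^\circ$. This proves \eqref{eq:test}.

The triangle inequality through $U$ and $U'$ gives \eqref{eq:Vclose}. By Lemma~\ref{lem:coarse} and steps 2--4,
\begin{align*}
\E_k\ip{N}{V-Z}&=\E_k\ip{N}{U'-Z}+\E_k\ip{N-F_k(G'')}{V-U'}+\Gamma_k\\
&\ge-\tfrac a2(u_k+r)^2-\big(au_k+\sigma\sqrt{2(K-1)}\big)r+\Gamma_k.
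\end{align*}
Insert this in \eqref{eq:id}. Since $A_k\preceq I$ and $(u_k+r)^2+2u_kr\le(u_k+2r)^2-r^2$, we obtain \eqref{eq:Vcost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Lemma~\ref{lem:upper}, $\cC^*\le\cC(\widetilde\gamma)=\E|X-V|^2$. Average \eqref{eq:Vcost} over $k$, let $\cR(\gamma^\circ)\to\cR^*$, and compare with Lemma~\ref{lem:lower}. The terms $b_k$ cancel, leaving
\[
\theta e^2-4aer\le M:=(1+a)\big(\sqrt{\cR^*}+2r\big)^2+4\sigma\sqrt{(K-1)m}+\Delta.
\]
Hence $e\le4ar/\theta+\sqrt{M/\theta}$. After splitting the square root, the coefficient of $r$ is
\[
\frac{4a+2\sqrt{(1+a)\theta}}{\theta}\le\frac{4a+2\sqrt{1-a^2}}{\theta}\le\frac{\sqrt{20}}{\theta},
\]
because $\theta\le1-a$. Finally, $\sqrt{20}\,r\le7\sqrt m$.
\end{proof}

\subsection{Proof of the lower bound in the number of sources}

In this construction, alignment prevents a textured class from collecting its full reward, unless some inputs are borrowed from a distant class. We tune the distance so that borrowing is just worthwhile.

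\begin{proof}[Proof of Theorem~\ref{thm:K}]
By scaling, take $\sigma=2$. Put $q=K-1$ and $w=\sqrt{t/q}$, so that $qw=\sqrt{qt}$. We may assume that $w\le1/2000$. The coordinates are numbered $0,\dots,2q$.

\textbf{The target.}
With probability $1/2$, $Z$ equals the point $z_*=(D,0,\dots,0)$. Otherwise $Z$ belongs to the textured class $\mathcal T$. In this class $Z_0=0$, and the other coordinates are independent, with $Z_j$ uniform on $\{-w,w\}$ and $Z_{q+j}$ uniform on $[-w^2,w^2]$ for $1\le j\le q$. Choose $D$ so large that
\[
D^2e^{-D^2/512}\le t\qquad\text{and}\qquad\lambda:=\frac{qw}{1000D^2}\le\frac1{2000}.
\]
Thresholding coordinate $0$ shows that $\mmse(8)\le Ct$.

\textbf{The noises.}
Always $N_0=0$. For source $K$, the other coordinates are independent and uniform on $[-1,1]$. In the rest of this proof, $\E$ and $\Pr$ refer to source $K$. Put
\[
\chi(u)=u-\tfrac89\sign(u)\mathbf 1_{\{|u|>1/2\}},\qquad\eta(u)=\cos(\pi\omega u),
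\]
where $\omega$ is a positive integer. On $[-1,1]$, both functions are bounded by $1$ and orthogonal to $1$ and $u$. Also $\E|N_j-\chi(N_j)|=4/9$. Write $\chi_j=\chi(N_j)$ and $\eta_j=\eta(N_{q+j})$. For $j\le q$, the noise of source $j$ has density
\[
(1+\varepsilon\lambda\chi_j)(1+\varepsilon\eta_j)
\]
relative to that of source $K$, where $0<\varepsilon\le1/2000$. Each noise is centered, and its coordinates $1,\dots,2q$ are independent with densities at least $1/4$ on $[-1,1]$. The coordinatewise monotone map from a standard Gaussian is therefore $2$-Lipschitz.

The class is visible in $X_0$. Outputting a fresh sample from that class is aligned, so $\cR^*\le8qw^2=8t$. In general, a kernel is aligned if and only if $Y\sim\Q$ under source $K$ and
\begin{equation}\label{eq:constraint}
\E[\lambda\chi_j+\eta_j+\varepsilon\lambda\chi_j\eta_j\mid Y]=0,\qquad 1\le j\le q.
\end{equation}

On $\{Z\in\mathcal T\}$, the law of $N_{q+j}$ given $X$ is almost surely uniform on a nondegenerate interval. By dominated convergence, we can fix $\omega$ so large that
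\begin{equation}\label{eq:RL}
\E\big[\,|\E[\eta_j\mid X]|\,;Z\in\mathcal T\big]\le\lambda/2000.
\end{equation}
Inputs and outputs of aligned kernels are uniformly bounded. We can therefore fix $\varepsilon$ so small that $|\cC(\gamma)-\E|X-Y|^2|\le0.001qw$ and $\cR(\gamma)\ge\frac12\E|Y-Z|^2$ for every aligned $\gamma$.

\textbf{A cheap aligned kernel.}
Switch the class with probability $p=2\lambda$, independently of the input. If the output class is $\mathcal T$, draw the coordinates $Y_{q+j}$ afresh and set $Y_j=w\xi_j$, with signs chosen as follows. If $Z\in\mathcal T$, take $\xi_j=\sign X_j$. If $Z=z_*$, the noise is visible, and we draw the signs independently with conditional means $-\vartheta\eta_j$, where
\[
\vartheta=(1-p)\,\E[\chi_j\sign X_j\mid Z\in\mathcal T]\in[-1,1].
\]
In both cases the signs are independent and uniform, so $Y\sim\Q$.

Condition \eqref{eq:constraint} holds on $\{Y=z_*\}$, since this event is independent of the noise. Given an output in $\mathcal T$, the input class is $\mathcal T$ with probability $1-p$. In that case $\eta_j$ is independent of $(\chi_j,Y)$, and in the other case $\chi_j$ is independent of $(\eta_j,Y)$. As $\E\eta_j^2=1/2$, the left side of \eqref{eq:constraint} equals $\xi_j(\lambda\vartheta-p\vartheta/2)=0$. The kernel is thus aligned.

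We have $\E[N_j\sign X_j\mid Z\in\mathcal T]=(1-w^2)/2$. By \eqref{eq:intro},
\[
\E|X-Y|^2-\E|N|^2\le pD^2+8qw^2-\tfrac12qw(1-p)(1-w^2)\le-0.493qw.
\]

\textbf{Every cheap kernel switches classes.}
Let $\gamma$ be aligned with $\cC(\gamma)\le\cC^*+0.01qw$. Then $\E|X-Y|^2-\E|N|^2\le-0.48qw$, and \eqref{eq:intro} gives
\begin{equation}\label{eq:gain}
\E\ip NY\ge0.24qw.
\end{equation}
Put $\beta=\Pr(Z=z_*,Y\in\mathcal T)$. Multiply \eqref{eq:constraint} by $Y_j$ and take expectations. Recall that $|Y_j|\le w$, that $Y_j=0$ when $Y=z_*$, and that $Y$ is independent of $N$ given $X$. With \eqref{eq:RL}, we get
\[
|\E[\chi_jY_j;Z\in\mathcal T]|\le w(\beta+\beta/\lambda+0.001).
\]
Moreover, $\E[(N_j-\chi_j)Y_j;Z\in\mathcal T]\le2w/9$, $\E[N_jY_j;Z=z_*]\le w\beta$ and $\E[N_{q+j}Y_{q+j}]\le w^2$. Summing over $j$ yields
\[
\E\ip NY\le qw\big(\tfrac29+3\beta/\lambda+0.0015\big).
\]
By \eqref{eq:gain}, $\beta\ge\lambda/200$. Hence $\cR(\gamma)\ge\frac12D^2\beta\ge c\,qw=c\sqrt{qt}$.
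\end{proof}

\subsection{Proof of the results on pooling}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
(a) Put $e^2=\cR(\gamma)$ and draw $Y'\sim S(\cdot\mid Y)$. The pair $(X,Z)$ is a coupling of $\overline\PP$ and $\Q$, so $\E|X-Y|^2\le\E|N|^2$. Apply Lemma~\ref{lem:coarse} to the mixed noise, and use \eqref{eq:poinc}:
\[
e^2\le2\E\ip N{Y'-Z}+2\E\ip N{Y-Y'}\le a(e+r)^2+2\sigma\sqrt d\,r.
\]
Taking square roots gives $(1-\sqrt a)e\le r+(2\sigma\sqrt d\,r)^{1/2}$, as claimed.

(b) Scale the noise levels to $\sigma_1=1$ and $\sigma_2=2$. Put $d'=d-1$ and use \eqref{eq:toy} with $\rho=\sqrt t$ and $D^2=\rho\sqrt{d'}/10$. The first claim follows from \eqref{eq:easy}.

Let $\Psi(x)=Dx_0+\rho|x_\perp|$, and let $v$ be a median of the atomless variable $\Psi(X)$. The gradient of the convex function $(\Psi-v)_+$ is, almost everywhere,
\[
T(x)=\mathbf 1_{\{\Psi(x)>v\}}\big(D,\ \rho x_\perp/|x_\perp|\big).
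\]
By rotational symmetry, $T_\#\overline\PP=\Q$. Since $\overline\PP$ has a density, Brenier's theorem shows that $T$ induces the unique optimal pooled plan.

Given $\ell=k$, the triangle inequality gives
\[
\Big|\frac{\Psi(X)}{\rho\sqrt{d'}}-\sigma_k\Big|\le\frac1{10}+\frac{\rho}{\sqrt{d'}}+\frac{2D|G_0|}{\rho\sqrt{d'}}+2\Big|\frac{|G_\perp|}{\sqrt{d'}}-1\Big|.
\]
Here $\rho/\sqrt{d'}\le1/10$ and $D/(\rho\sqrt{d'})\le d'^{-1/4}$. So the right side is below $1/2$ with probability $1-o(1)$ as $d\to\infty$, uniformly in $t$. Thus $\{\Psi(X)>\frac32\rho\sqrt{d'}\}$ agrees with $\{\ell=2\}$ up to probability $o(1)$. The same holds for $\{\Psi(X)>v\}$, because it has probability $1/2$ and the two superlevel sets are nested. As $\ell$ is independent of $Z$, the map $T$ outputs the wrong class with probability $\frac12-o(1)$. For large $d$, its risk is at least $D^2/3\ge c\sqrt{dt}$.
\end{proof}

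\subsection{Proof of the results on the unbalanced objective}

Here $A_k=I$ and $s=4\sigma$, so $b_k=\nu_k^2-2\Gamma_k$. We first extend Lemma~\ref{lem:lower} to inexact marginals.

\begin{lemma}[Cost controls risk under reweighting]\label{lem:tilt}
Let $(Z,G,Y)$ be any triple for which
\[
e=\|Y-Z\|\qquad\text{and}\qquad\kappa=\KL(\law(Z,G)\,\|\,\Q\otimes\G)+\KL(\law(Y)\,\|\,\Q)
\]
are finite. Put $N=F_k(G)$ and $\cE=m+\sigma^2+\sigma^2d\kappa$. Then
\[
\E|Z+N-Y|^2\ge b_k+e^2/4-C\cE.
\]
\end{lemma}

\begin{proof}
By Talagrand's inequality, $G$ is within $\sqrt{2\kappa}$ of a standard Gaussian vector in $L^2$. With \eqref{eq:poinc}, this gives
\begin{equation}\label{eq:Nnorm}
\|N\|^2\ge\nu_k^2-2\nu_k\sigma\sqrt{2\kappa}\ge\nu_k^2-2\cE,\qquad\big\|(|N|-\sigma\sqrt d)_+\big\|\le\sigma(1+\sqrt{2\kappa}).
\end{equation}

\emph{Size of the detail.} Draw $Y'\sim S(\cdot\mid Y)$ and put $\zeta=|Y-Y'|^2/(16s^2d)$. Let $\E_0$ denote expectation when $Y\sim\Q$. Under that law, both $W-Y$ and $W-Y'$ are $\mathcal N(0,s^2I)$. Cauchy--Schwarz then gives $\E_0\exp(d\zeta)\le\E\exp(|G_1|^2/4)=2^{d/2}$. Separating the cases $\zeta\le1$ and $\zeta>1$ shows that
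\[
\exp(\zeta)\le1+2\zeta+\exp(d\zeta-d+1).
\]
Hence $\log\E_0\exp(\zeta)\le2\E_0\zeta+C/d$. The law of $(Y,Y')$ has relative entropy at most $\kappa$ with respect to $\Q\otimes S$. So the Donsker--Varadhan inequality gives $\E\zeta\le\kappa+\log\E_0\exp(\zeta)$, that is,
\begin{equation}\label{eq:detail}
\|Y-Y'\|^2\le C\cE.
\end{equation}

\emph{Removing excess output mass.} Let $f=d\law(Y)/d\Q$ and $\delta=(1-1/f(Y))_+$. Using fresh randomness, draw an event $E$ with conditional probability $1-\delta$. Since $\psi(u)\ge(u-1)^2/(2u)$ for $u\ge1$, we have $\E\delta^2\le2\kappa$. By \eqref{eq:Nnorm},
\[
\|\delta N\|\le\sigma\sqrt{2d\kappa}+\sigma(1+\sqrt{2\kappa})\le C\sqrt\cE.
\]
With \eqref{eq:detail}, this gives
\begin{equation}\label{eq:excess}
\E[\ip N{Y-Y'};E^c]=\E\ip{\delta N}{Y-Y'}\le C\cE.
\end{equation}

\emph{The remaining mass.} By the chain rule and \eqref{eq:info},
\[
\E\,\KL\big(\law(G\mid Z,Y',\mathbf 1_E)\,\|\,\G\big)\le\kappa+\frac{e^2}{2s^2}+\log2.
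\]
So \eqref{eq:tal} provides $G'\sim\G$, independent of $(Z,Y',\mathbf 1_E)$, such that $N'=F_k(G')$ satisfies $\|N-N'\|\le e/4+C\sqrt\cE$. Note that $\E\ip{N'}{Y'-Z}=0$.

On $E$, the pair $(Y,Y')$ has the sub-probability law $\min\{f(y),1\}\,(\Q\otimes S)$. Add the measure $(1-f(y))_+\,(\Q\otimes S)\otimes\G$ to the law of $(Y,Y',G')$ on $E$. The result is admissible in \eqref{eq:Gamma}, and the added part contributes zero because $F_k$ is centered. Hence $\E[\ip{N'}{Y-Y'};E]\le\Gamma_k$. Together with \eqref{eq:detail} and \eqref{eq:excess}, this yields
\[
\E\ip N{Y-Z}\le\Gamma_k+\|N-N'\|\big(e+2\|Y-Y'\|\big)+C\cE\le\Gamma_k+\tfrac38e^2+C\cE.
\]
Now expand $\E|Z+N-Y|^2=\|N\|^2+e^2-2\E\ip N{Y-Z}$ and use \eqref{eq:Nnorm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}\textup{(a)}]
Put $w(b)=\exp(-\tau b/2)$ and $\Phi(b)=2(1-w(b))$. For $M\ge0$,
\begin{equation}\label{eq:mass}
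M\tau b+2\psi(M)=\Phi(b)+2w(b)\,\psi\big(M/w(b)\big).
\end{equation}
All arguments $b$ used below satisfy $|b|\le C\sigma^2d$, because $m\le s^2d$. For small $c_0$, the function $w$ takes values in $[3/4,3/2]$ on this range, and $w$ and $\Phi$ are $2\tau$-Lipschitz there.

\textbf{Lower bound on $J$.}
We may assume that $J(\gamma,\alpha)<\infty$. Let $J_k$ be the $k$th bracket in \eqref{eq:J}, let $f_k=d\alpha_k/d\PP_k$, and let $M_k$ be the mass of $\alpha_k$. Suppose that $M_k>0$. Reweight the law of $(Z,G,Y)$ given $\ell=k$ by $f_k(X)/M_k$. Denote the cost of this triple by $\widehat\cC_k$, and its quantities from Lemma~\ref{lem:tilt} by $e_k$ and $\kappa_k$. Then
\begin{equation}\label{eq:normalize}
J_k=M_k(\tau\widehat\cC_k+\kappa_k)+2\psi(M_k).
\end{equation}
In particular $\widehat\cC_k$ and $\kappa_k$ are finite. So $N\in L^2$ under the reweighted law, and $e_k$ is finite. For small $c_0$, Lemma~\ref{lem:tilt} gives
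\[
\tau\widehat\cC_k+\kappa_k\ge\tau b_k'+\tau e_k^2/4+\kappa_k/2,\qquad b_k'=b_k-C(m+\sigma^2).
\]
Put $w_k'=w(b_k')$. We have $\KL(\alpha_k\|w_k'\PP_k)\le M_k\kappa_k+w_k'\psi(M_k/w_k')$. By \eqref{eq:mass},
\[
J_k\ge\Phi(b_k')+\E_k\Big[\frac\tau4f_k(X)|Y-Z|^2+\frac{w_k'}2\,\psi\big(f_k(X)/w_k'\big)\Big],
\]
where the expectation is now under the original law. This inequality also holds if $M_k=0$, since then $J_k=2$. Where $f_k(X)\ge1/2$, the first term in brackets is at least $\tau|Y-Z|^2/8$. Elsewhere, the second is at least $\frac38\psi(2/3)>1/50$. Therefore
\begin{equation}\label{eq:Jlow}
J(\gamma,\alpha)\ge\frac1K\sum_k\Phi(b_k)-C\tau\cB+\frac\tau{50}\,\E\min\{|Y-Z|^2,1/\tau\}.
\end{equation}

\textbf{Upper bound on $J^*$.}
Apply Lemma~\ref{lem:upper} with $\cR(\gamma^\circ)\le\cR^*+\sigma^2$. Use the kernel $\widetilde\gamma$ and the measures $\alpha_k=w_k\PP_k$, where $w_k=w(b_k)$. With $\bar w=\E[w_\ell\mid X]$, identity \eqref{eq:mass} gives
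\begin{equation}\label{eq:Jup}
J^*\le\frac1K\sum_k\Phi(b_k)+\tau\,\E\big[w_\ell(|X-V|^2-b_\ell)\big]+\tau\,\E\big[(\bar w-w_\ell)|X-V|^2\big].
\end{equation}
The first expectation is at most $C\cB$, by \eqref{eq:Vcost}.

For the second, we use the fact that the size of the noise can be estimated from $X$. Put
\[
\hat\nu=\min\big\{|X-\E[Z\mid X]|,\ \sigma\sqrt d\big\}.
\]
Since $\|Z-\E[Z\mid X]\|^2\le\cR^*$, inequality \eqref{eq:poinc} gives $\|\hat\nu-\nu_\ell\|\le C\sqrt\cB$. As $\Gamma_k\le\sigma\sqrt{2dm}$, it follows that $\|b_\ell-\hat\nu^2\|\le C\sigma\sqrt{d\cB}$. Hence
\[
\|\bar w-w_\ell\|\le\|w(\hat\nu^2)-w_\ell\|\le C\tau\sigma\sqrt{d\cB}.
\]
Let $\xi=|X-V|-\hat\nu$. By \eqref{eq:Vclose} and \eqref{eq:poinc}, $\|\xi\|\le C\sqrt\cB$. Since $\hat\nu$ is a function of $X$, we have $\E[(\bar w-w_\ell)\hat\nu^2]=0$. Thus
\[
\E\big[(\bar w-w_\ell)|X-V|^2\big]=\E\big[(\bar w-w_\ell)(2\hat\nu\xi+\xi^2)\big]\le C(\tau\sigma^2d+1)\cB.
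\]
So $J^*\le\frac1K\sum_k\Phi(b_k)+C\tau\cB$. Comparing with \eqref{eq:Jlow} proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unb}\textup{(b)}]
Take $\sigma=1$, $N=G$, $\tau=\Lambda/d$ and $d'=d-1$. Use \eqref{eq:toy} with
\[
\rho=\frac5{\tau\sqrt{d'}},\qquad D^2=\frac{0.01}\tau.
\]
Asymptotic notation refers to $d\to\infty$ with $\Lambda$ fixed. By \eqref{eq:easy}, $\cB\le C\rho^2\le C/(\tau\Lambda)$ for large $d$.

By \eqref{eq:normalize} and \eqref{eq:mass}, optimizing the total mass turns $J$ into $2(1-\exp(-\widehat J/2))$, where $\widehat J=\tau\widehat\cC+\kappa$ is the objective of the normalized plan. So a pair with $J$ close to $J^*$ has positive mass and nearly minimizes $\widehat J$.

Consider the plan that keeps the source unchanged and sends $x$ to $(D,\rho x_\perp/|x_\perp|)$. It has $\kappa=\log2$. Since $\E|X_\perp|\ge\sqrt{d'}-1$, its cost is at most $d+D^2/2+2\rho^2-2\rho(\sqrt{d'}-1)$. Hence
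\[
\inf\widehat J\le\Lambda-10+\log2+0.015+o(1).
\]

Now take a normalized plan that nearly minimizes $\widehat J$. Then $\kappa=O(1)$, and $Y\in\{0\}\cup\Sigma$ almost surely. Let $p$ be its probability of $\{Y=0\}$. By \eqref{eq:tal}, $G$ is within $O(1)$ in $L^2$ of a standard Gaussian $G'$ independent of $Z$. Since $|Y|$ and $|Z|$ are $O(\sqrt d)$,
\[
\widehat\cC\ge d-2\E\ip{G'}Y-O(\sqrt d)\ge d-2\rho\sqrt{d'}(1-p)-O(\sqrt d).
\]
For large $d$ and a small enough gap, the two estimates give $10p+\kappa\le\log2+0.02$.

The target part of $\kappa$ is at least $\log2-H(p)$, where $H$ is the binary entropy. Also $H(p)\le5p+\log(1+\mathrm e^{-5})$. So the source part $\kappa_0$ satisfies $5p+\kappa_0\le0.03$. By Pinsker's inequality, under the unweighted source,
\[
\Pr(Y\in\Sigma)\ge1-p-\sqrt{\kappa_0/2}\ge0.87.
\]
Thus $\Pr(Z=0,Y\in\Sigma)\ge0.37$, and the truncated error is at least $0.37D^2\ge c\Lambda\cB$.
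\end{proof}

\section{Limitations and Future Research Directions}\label{app:lim}

\textbf{The benchmarks.}
Exact alignment can itself be expensive, and then $\cR^*$ is large. We do not claim that simultaneous OT beats pooled OT on every instance. Our bounds concern the error averaged over sources, and they use one level $\sigma$ for all noises. The lower bound in $K$ uses non-Gaussian noises. We do not know whether the dependence on $K$ is needed when all noises are isotropic Gaussian.

\textbf{The model.}
The results are about population objectives and do not cover sampling error or the convergence of neural training. Downsampling and JPEG compression fall outside \eqref{eq:model}. Theorem~\ref{thm:unb} treats KL penalties, as does the structure theorem of \citet{simnot}, whereas their experiments use a different divergence.

\end{document}
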